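\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{ThmA}{Theorem \ref{limit}}
\newtheorem*{ThmB}{Theorem \ref{cont}}
\newtheorem*{ThmC}{Theorem \ref{shift}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand\E{\mathbb{E}}
\newcommand\Prob{\mathbb{P}}
\newcommand\F{\mathcal{F}}
\newcommand\T{\mathcal{T}}
\newcommand\rt{\mathbf{0}}
\newcommand\bd{\mathbf{d}}
\newcommand\bz{\mathbf{z}}
\newcommand\eps{\varepsilon}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\Var}{Var}

\title{Maker-Breaker on Galton-Watson trees\\ with finite lookahead}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
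Maker and Breaker alternately fixate and delete edges of a Galton-Watson tree, and Maker tries to grow an infinite component from the root. If the whole tree is visible, Breaker's winning probability is the smallest solution of $p=g(p)+(1-p)g'(p)$, where $g$ is the offspring generating function. We study the regimes, left open by Vilkas, in which both players see only $k$ generations beyond the playable edges. For every offspring distribution, Breaker's winning probability converges to $p$ as $k\to\infty$. For each fixed $k$, however, it depends continuously on the offspring distribution, except at the point mass at $2$, so the jump seen under full information disappears. For monotone families with a non-degenerate critical point, including the Poisson and geometric ones, the critical parameter lies below its full-information counterpart by an amount of exact order $k^{-2}$.
\end{abstract}

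\noindent
\textbf{Keywords:} Maker-Breaker game, Galton-Watson tree, partial information, phase transition, potential function.\\[0.5em]
\textbf{MSC2020:} 05C57, 91A43, 60J80, 91A15

\section{Introduction}
In a positional game on a random board, the outcome depends both on the board and on how much of it the players can see. Vilkas \cite{V} proposed a model in which the second effect can be isolated. Starting from the root of a Galton-Watson tree, Maker secures one edge per round and Breaker destroys one. Breaker wins if he confines the root to a finite component.

The two extreme levels of information lead to very different games. If the tree is visible, Maker as second player needs an infinite binary subtree. For Poisson offspring with mean $\lambda$, her chance of winning jumps from $0$ to about $0.535$ at $\lambda_{\mathrm c}=3.3509\ldots$ If only the playable edges are visible, the game is a random walk, and her chance rises continuously from $\lambda=2$. In the last section of \cite{V}, the regimes in which the tree is revealed to a fixed depth $k$ are left for future work, along with the question of which other regimes have a discontinuous transition.

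These regimes are the subject of this article. The available moves are no longer interchangeable, and every move of Maker uncovers information that Breaker is the first to use. We do not obtain a closed formula for $k\geq1$. We determine the limit of the winning probability as $k$ grows, the type of the phase transition, and the order of the shift of the critical point.

\subsection{Main results}
Let $\nu$ be an offspring distribution on $\mathbb N_0$ with generating function $g$, and put
\[\Phi(x)=g(x)+(1-x)\,g'(x),\qquad \Phi(1)=1.\]
We write $p=p(\nu)$ for the smallest fixed point of $\Phi$ in $[0,1]$. By \cite[Theorem 4.3]{V}, Breaker wins the full-information game with probability $p$ if he starts, and with probability $g(p)$ if Maker starts. The corresponding probabilities with lookahead $k$ are denoted by $p^{(k)}$ and $\bar p^{(k)}$. As in the partial-information regimes of \cite{V}, moves are made on edges leaving Maker's component; see Subsection \ref{rules} for the rules.

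The first result shows that the full-information formula holds, up to a vanishing error, when the players see only a finite part of the tree. It needs no moment assumption and includes the critical distributions at which $p$ jumps.

\begin{ThmA}
For every offspring distribution, $p^{(k)}\to p$ and $\bar p^{(k)}\to g(p)$ as $k\to\infty$.
\end{ThmA}

The second result settles the question about discontinuous transitions for all finite lookaheads. Distances between distributions are measured in the $\ell^1$-norm $\|\cdot\|$.

\begin{ThmB}
For every $k\in\mathbb N_0$, the functions $\nu\mapsto p^{(k)}(\nu)$ and $\nu\mapsto\bar p^{(k)}(\nu)$ are continuous at every distribution other than the point mass at $2$.
\end{ThmB}

The exception is necessary. The third result locates the transition. It concerns \emph{regular} families (Definition \ref{regular}): stochastically increasing families in which, at the critical parameter, the mean is finite and $\Phi$ touches the diagonal non-degenerately at one point $p_{\mathrm c}\in(0,1)$. The Poisson and geometric families are regular, and so is the binomial family with a fixed number $n\geq3$ of trials.

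\begin{ThmC}
For a regular family $(\nu_\lambda)$, let $\lambda_{\mathrm c}$ and $\lambda_k$ be the critical parameters under full information and under lookahead $k$. There are $c>0$ and an explicit $C$ such that, for large $k$,
\[\frac{c}{k^2}\leq\lambda_{\mathrm c}-\lambda_k\leq\frac{C+o(1)}{k^2}.\]
Moreover, $p^{(k)}(\nu_{\lambda_{\mathrm c}-c/k^2})\to p_{\mathrm c}$.
\end{ThmC}

For Poisson offspring with mean $\lambda_{\mathrm c}-c/k^2$ and large $k$, Maker therefore wins more than half of the games, although the tree almost surely contains no infinite binary subtree.

\subsection{Related work}
The closest earlier work is \cite{V}. Besides the full-information game, it treats the regime in which the sizes of subtrees are disclosed, and the case $k=0$ for distributions that have no mass at $0$ or are separable. The separable case relies on \cite{V2}. We know of no earlier analysis of the regimes $1\le k<\infty$. The game on deterministic infinite graphs, including trees, is due to Day and Falgas-Ravry \cite{DFR}. Dvo\v{r}\'ak, Mond and Souza \cite{DMS} studied it on fully visible percolation clusters of $\mathbb Z^2$.

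The fixed point equation for binary subtrees goes back to Dekking \cite{D}; see also \cite{PD}. Holroyd and Martin \cite{HM} investigated continuous and discontinuous transitions for token games on a fully visible Galton-Watson tree. The easy half of Theorem \ref{cont}, lower semicontinuity, follows by truncation as in their work. The other half uses a finite-size criterion, an approach familiar from percolation.

The upper bound in Theorem \ref{shift} comes from counting the iterations of $\Phi$ needed to pass a near-tangency. The same count gives the metastable plateau of bootstrap percolation on trees, see Biskup and Schonmann \cite{BS} and Shapira \cite{S}.

Most of our work goes into Maker's strategy. It uses a potential function in the tradition of Erd\H{o}s and Selfridge \cite{ES}. The ideas of answering in the same component, and of putting a price on a move made elsewhere, come from the theory of sums of games of Milnor \cite{M} and Hanner \cite{H}. The new ingredient is a variance inequality (Lemma \ref{local}), which compares the \emph{squares} of the risks in the potential with Dekking's recursion. Section \ref{window} also uses a two-copy recursion of the kind employed in the study of endogeny \cite{AB}.

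\section{Preliminaries}
\subsection{The game with lookahead $k$}\label{rules}
Let $T$ be an ordered Galton-Watson tree with root $\rt$ and offspring variable $\xi\sim\nu$, and let $\mu=\E\xi$. The subtree rooted at $v$ is $T_v$. The \emph{type} of $v$ is the finite tree consisting of generations $0,\dots,k$ of $T_v$.

A node is \emph{internal} if it is the root or is joined to it by fixated edges. A child of an internal node is \emph{external} if the edge to its parent has not been played. In each move, a player selects an external node. Breaker deletes it, whereas Maker fixates it, so that it becomes internal and its children become external. Both players know $\nu$ and learn the type of a node when it becomes external. Breaker wins if at some point no external node is left. The case $k=0$ is the regime without extra information in \cite{V}.

\subsection{Ranks and good nodes}
The \emph{rank} $\rk(v)\in\mathbb N_0\cup\{\infty\}$ is the supremum of the heights of complete binary subtrees of $T_v$ rooted at $v$. Thus $\rk(v)\geq n+1$ if and only if at least two children of $v$ have rank at least $n$. The event $\{\rk(v)\geq n\}$ is determined by the first $n$ generations of $T_v$. For $\bz\in[0,1]^n$, let
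\[R(\bz)=\prod_i z_i+\sum_j(1-z_j)\prod_{i\neq j}z_i\]
be the probability of at most one success in independent trials with failure probabilities $z_i$. This function is affine and $1$-Lipschitz in each variable, and entries equal to $1$ can be omitted. If $z_1,z_2,\dots$ are i.i.d.\ and independent of $\xi$, then
\begin{equation}\label{ER}
\E R(z_1,\dots,z_\xi)=\Phi(\E z_1).
\end{equation}
In particular, $r_n:=\Prob(\rk(\rt)<n)$ satisfies $r_0=0$ and $r_{n+1}=\Phi(r_n)$, so $r_n\uparrow p$. Each $r_n$ is continuous in $\nu$. Note also that $\Phi'(x)=(1-x)g''(x)$ and that $\Phi(x)>x$ for $x<p$. Hence $\Phi'(p)\le1$ if $0<p<1$.

We call a node, or its type, \emph{good} if its rank is at least $k$. We allow all finite trees of height at most $k$ as types, whether or not they have positive probability. Below the nodes at depth $k$, a type is continued by independent Galton-Watson trees. The complete binary type is denoted by $B$.

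\subsection{The reduced game}
A \emph{pool} is a finite multiset of good types, which we think of as external nodes. In the \emph{reduced game}, Breaker removes an element of the pool, and Maker replaces an element $v$ by the random pool $C_v$ of its good children. Breaker wins when the pool is empty.

Let $\beta_n(A)$ and $\bar\beta_n(A)$ be the optimal probabilities that he wins from the pool $A$ after at most $n$ moves of Maker, when Breaker or Maker, respectively, is to move. Both equal $1$ for $A=\emptyset$. Otherwise $\bar\beta_0(A)=0$ and
\begin{equation}\label{bellman}
\beta_n(A)=\max_{v\in A}\bar\beta_n(A-v),\qquad
\bar\beta_{n+1}(A)=\min_{v\in A}\E\beta_n(A-v+C_v).
\end{equation}
These numbers increase to limits $\beta(A)$ and $\bar\beta(A)$, which satisfy the same equations. The limits are the values of the reduced game. Indeed, Breaker can guarantee the finite-horizon values, and if Maker always picks a minimizer in the limiting equation, then $\bar\beta$ is a supermartingale along her turns. Additional randomness that is independent of the unseen part of the tree changes none of these values.

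\begin{lemma}\label{reduce}
We have $p^{(k)}=\E\beta(C_\rt)$ and $\bar p^{(k)}=\E\bar\beta(C_\rt)$. In particular,
\begin{equation}\label{easy}
p^{(k)}\geq r_{k+1}\quad\text{and}\quad\bar p^{(k)}\geq g(r_k).
\end{equation}
\end{lemma}
\begin{proof}
Maker can follow a strategy for the reduced game with an imagined pool contained in the set of external nodes. Whenever Breaker deletes a node outside that pool, she discards an element of the pool herself.

Breaker can follow a strategy for the reduced game with an imagined pool containing all good external nodes. If Maker fixates a good node, he answers according to that strategy. If she fixates a node of rank $j<k$, at most one of its children has rank at least $j$, and he deletes that child. If the node he wants to delete does not exist or is already gone, he makes an arbitrary deletion and ignores it in the imagined game. Below a node that is not good, the ranks of the nodes available to Maker then decrease strictly. So she makes only finitely many moves there and obtains no good node. These moves reveal nothing about the subtrees in the pool. Thus the real game ends if the imagined one does, and it cannot continue forever without advancing the imagined one.

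For \eqref{easy}, note that $\Prob(|C_\rt|\leq1)=r_{k+1}$ and $\Prob(C_\rt=\emptyset)=g(r_k)$.
\end{proof}

\begin{lemma}\label{compare}
For all pools $A,A'$ and all $n$, the following hold.
\begin{enumerate}[(a)]
\item $\beta_n(A+A')\leq\beta_n(A)\,\beta_n(A')$.
\item $\beta_n(A)\leq\beta_n(B+B)^{\lfloor|A|/2\rfloor}$.
\item $p^{(k)}$ does not increase if $\nu$ is made stochastically larger.
\item $\beta_n(A)$ and $\bar\beta_n(A)$ are continuous in $\nu$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We use induction on $n$. For $A\neq\emptyset$ we have
\begin{equation}\label{milnor}
\bar\beta_n(A+A')\leq\bar\beta_n(A)\,\beta_n(A').
\end{equation}
This is trivial for $n=0$. For $n\geq1$, let Maker make her optimal move for $A$, and use (a) for $n-1$ and $\beta_{n-1}\le\beta_n$. By \eqref{milnor}, enlarging a pool does not increase $\bar\beta_n$. Hence $\bar\beta_n\leq\beta_n$, which is \eqref{milnor} for $A=\emptyset$. Now, if Breaker removes $v\in A$, the resulting value is at most $\bar\beta_n(A-v)\beta_n(A')\leq\beta_n(A)\beta_n(A')$. The case $v\in A'$ is symmetric.

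(b), (c) Maker may play on a subtree $T'$ and treat deletions outside her imagined pool as in the previous proof. For (b), she keeps a copy of $B$ in each good type, together with everything below its leaves. This proves (b) for $|A|=2$, and (a) gives the rest. For (c), couple the offspring numbers so that $\xi'_v\leq\xi_v$, sample $\xi'_v$ when $\xi_v$ becomes visible, and keep the first $\xi'_v$ children. In both cases, what Breaker sees outside $T'$ gives no information on the unseen part of $T'$.

(d) The law of $C_v$ depends on finitely many offspring numbers, so it is continuous in total variation. Apply induction and bounded convergence in \eqref{bellman}.
\end{proof}

\section{Fixed lookahead: continuity}
We first show that Maker can turn a chance of surviving into almost the same chance of obtaining a large pool in bounded time.

\begin{lemma}\label{growth}
Suppose that $\Prob(\xi\geq2)>0$ and $\Prob(\xi=2)<1$. Fix a pool $A$ with Breaker to move, $M\geq2$ and $\eps>0$. There are $t\in\mathbb N$ and a strategy of Maker such that, against any opponent, with probability at least $1-\beta(A)-\eps$ the pool has at least $M$ elements right after one of her first $t$ moves.
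\end{lemma}
\begin{proof}
Suppose first that $\xi\geq2$ almost surely. We may assume $|A|\geq2$, as otherwise $\beta(A)=1$. Every good node has at least two good children, so the pool never shrinks from one round to the next. Maker can choose a copy of $B$ in a good type and walk down to one of its leaves, because Breaker deletes at most one of the two chosen children at each step. With probability at least $\Prob(\xi\geq3)^{2^k}$, all leaves of the copy have three or more children. So each block of $k+1$ rounds enlarges the pool with at least this conditional probability, and the claim follows.

Now let $\gamma=\Prob(\xi\leq1)>0$. Put $\pi_0=\Prob(\xi\geq2)^{2^k}$ and choose $K$ with
\[2^k\,\Prob(\mathrm{Bin}(K,\pi_0)<M)\leq\eps/2.\]
Fix the type of a node $v$. Call a node at depth $j\leq k$ in it \emph{alive} if its rank is at least $k-j$; this is determined by the type. Call a node at depth $j<k$ \emph{strong} if it has at least $K$ alive children or at least two strong children. Nodes at depth $k$ are not strong.

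Suppose $v$ is strong. Starting at $v$, stop at nodes with at least $K$ alive children, and otherwise continue to two strong children. This gives a subtree with at most $2^k$ end nodes. Given the type, the alive children of an end node are good independently, each with probability at least $\pi_0$. So with probability at least $1-\eps/2$, every end node has at least $M$ good children. Then all nodes of the subtree are good, and Maker can walk down and fixate an end node in at most $k$ moves.

If a node $u$ at depth $j$ is not strong, then, given the type,
\[\Prob(\rk(u)\leq k-j)\geq\gamma^{K^{k-j}}.\]
This is clear for $j=k$. For $j<k$, it suffices that all alive children of $u$ that are not strong have rank at most $k-j-1$, because at most one child is strong. There are fewer than $K$ such children, so the bound follows by induction and independence. In particular, if $v$ is not strong, it has at most one good child with probability at least $\gamma'=\gamma^{K^k}$.

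Let Maker play optimally until she has lost, has reached her goal, or finds a strong node in the pool at her turn. In this phase the pool has at most $M'=\max(M,|A|)$ elements at her turns, and each round shrinks it with conditional probability at least $\gamma'$. The phase therefore lasts more than $iM'$ rounds with probability at most $(1-(\gamma')^{M'})^i$, which is below $\eps/2$ for large $i$. It ends in her defeat with probability at most $\beta(A)$. If it ends with a strong node, she proceeds as described above.
\end{proof}

\begin{theorem}\label{cont}
For every $k\in\mathbb N_0$, the functions $\nu\mapsto p^{(k)}(\nu)$ and $\nu\mapsto\bar p^{(k)}(\nu)$ are continuous at every distribution other than the point mass at $2$.
\end{theorem}
\begin{proof}
Fix such a distribution $\nu_*$. Both functions are increasing limits of continuous functions, hence lower semicontinuous. If $p^{(k)}(\nu_*)=1$, then also $\bar p^{(k)}(\nu_*)=1$, since Breaker can always answer in the branch of the root in which Maker has just moved (cf.\ \cite[Theorem 3.1]{V}). In that case lower semicontinuity implies continuity.

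Suppose $p^{(k)}(\nu_*)<1$, and indicate the offspring distribution by a superscript. Conditioning on the type of the root in Lemma \ref{reduce}, we find a good type $\tau$ of positive probability with $\bar\beta^{\nu_*}(\tau)<1$. With positive probability all leaves of $B$ have type $\tau$, and then Maker can walk down until such a node is available at her turn. Consequently
\[w:=\beta^{\nu_*}(B+B)=\bar\beta^{\nu_*}(B)<1.\]

Fix $A,M,\eps$, and take $t$ from Lemma \ref{growth} for $\nu_*$. The optimal probability of reaching $M$ elements within $t$ moves obeys a finite recursion like \eqref{bellman}, so it is continuous in $\nu$. Write $w_n^\nu=\beta^\nu_n(B+B)$. Maker may first aim at $M$ elements, which takes at least one move, and then play optimally. By Lemma \ref{compare}(b), there is a neighbourhood of $\nu_*$ in which
\begin{equation}\label{finite}
\beta_n^\nu(A)\leq\beta^{\nu_*}(A)+2\eps+(w_{n-1}^\nu)^{\lfloor M/2\rfloor}\qquad\text{for all }n\geq1.
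\end{equation}
First take $A=B+B$ and $\eps=(1-w)/4$. Put $w'=w+3\eps<1$, and choose $M$ with $(w')^{\lfloor M/2\rfloor}\leq\eps$. As $w_0^\nu=0$, induction gives $w_n^\nu\leq w'$ for all $n$ and all $\nu$ near $\nu_*$.

Now apply \eqref{finite} to any $A$, with $\eps$ small and $M$ large. It yields $\limsup_{\nu\to\nu_*}\beta^\nu(A)\leq\beta^{\nu_*}(A)$, so $\beta^\nu(A)$ is continuous at $\nu_*$. By the limiting form of \eqref{bellman}, so is $\bar\beta^\nu(A)$. Lemma \ref{reduce} and bounded convergence complete the proof.
\end{proof}

At the point mass at $2$, both probabilities vanish. If instead $\nu(0)=\eps=1-\nu(2)$ with $\eps>0$, the pool never grows from round to round, and it shrinks with probability at least $\eps^{2^k}$ in each round. Both probabilities then equal $1$, so the exception cannot be removed.

\section{Growing lookahead: the limit}\label{growing}
By \eqref{easy}, it remains to find a good strategy for Maker. Throughout this section, $k\geq1$.

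\subsection{A potential for Maker}
Fix $\alpha=1/1000$ and $\rho=1-\alpha$, and let $\chi(x)=\rho+\alpha x$. For $\bd\in[0,1]^n$ and $s\in[0,1]$, put
\begin{equation}\label{defH}
H(\bd,s)=\frac{\prod_i\chi(d_i)}{\chi(\min\{s,d_1,\dots,d_n\})}
=\max\bigg\{\max_j\prod_{i\neq j}\chi(d_i),\ \frac{\prod_i\chi(d_i)}{\chi(s)}\bigg\}.
\end{equation}
This function is continuous, non-decreasing in each $d_i$ and non-increasing in $s$. Entries $d_i=1$ can be omitted, and $H(\bd,1)\leq1=\chi(1)$.

\begin{definition}
A \emph{risk function} is a map $d$ from types to $[0,1]$ that equals $1$ on all types that are not good. Let $\bd_\tau$ be the random vector of the risks of the children of a node of type $\tau$. Its entries are independent. We call $d$ \emph{safe} if $\E H(\bd_\tau,d(\tau))\leq\chi(d(\tau))$ for all $\tau$.
\end{definition}

\begin{lemma}\label{super}
Let $d$ be safe, and let Maker always choose an element of the pool with the smallest risk. Then $W(A)=\prod_{v\in A}\chi(d(v))$ is a supermartingale along her turns. In particular, she loses from $A$ with probability at most $W(A)$.
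\end{lemma}
\begin{proof}
Suppose she chooses a node of type $\tau$ and risk $s$. The node Breaker deletes next is either one of its children or has risk at least $s$. So the round multiplies $W$ by at most $H(\bd_\tau,s)/\chi(s)$. This bound also holds if there is nothing left to delete. Finally, $W(\emptyset)=1$.
\end{proof}

To construct safe functions, define
\[(\T d)(\tau)=\min\{s\in[0,1]:\ \E H(\bd_\tau,s)\leq\chi(s)\}.\]
If $\tau$ is not good, at most one child has risk below $1$. Then $H\geq1$ and $(\T d)(\tau)=1$. So $\T$ is a monotone map on risk functions. Let $d^{(0)}$ be the indicator of not being good, which is the smallest risk function, and set $d^{(j+1)}=\T d^{(j)}$. This sequence increases, and by bounded convergence
\begin{equation}\label{safe}
d^{(\infty)}=\lim_{j\to\infty}d^{(j)}\quad\text{is safe.}
\end{equation}
We regard a risk function as a random variable by evaluating it at the root of $T$. Our aim is to bound $\E[(d^{(\infty)})^2]$.

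\subsection{A variance inequality}
For $n\geq2$, $\bd\in[0,1]^n$ and $s\in[0,1]$, define the real number $h$ by $\chi(h)=H(\bd,s)$, and write
\[z_i=d_i^2,\quad R=R(\bz),\quad X=\sum_i(1-z_i),\quad D=\max_j\prod_{i\neq j}d_i,\quad S=R+s^2-2sh.\]
Since $H\leq1/\rho$, we have $h\leq3$ and $S\geq-6$. We will use the bounds
\begin{equation}\label{basic}
\max_j\prod_{i\neq j}\chi(d_i)\leq\chi(D),\qquad R\geq D^2,\qquad 1-R\leq(1-D^2)X.
\end{equation}
The first follows from $\chi(xy)-\chi(x)\chi(y)=\rho\alpha(1-x)(1-y)$. For the other two, order the trials so that the one omitted in $D$ comes last. All earlier trials fail with probability $D^2$. Given the position of a first success, a later success has probability at most $X$.

Set $\kappa=e^{-45}$. We make no attempt to optimize constants.

\begin{lemma}\label{point}
\leavevmode
\begin{enumerate}[(a)]
\item If $S<0$, then all $d_i>1/10$. If in addition $X\geq1/8$, then $R\geq s^2+2\kappa$.
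\item If $n=2$ and $d_2\leq1/10$, then $S\geq\frac16(d_1-a)^2$, where $a=s$ if $d_2<s/2$ and $a=0$ otherwise.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) If $\min_i d_i\leq s$, then $h\leq D$ and $S\geq(D-s)^2$ by \eqref{basic}. Hence $S<0$ forces $\min_i d_i>s$, and clearly also $h>0$. Put
\[\sigma=\sum_i(1-d_i),\qquad Q=\prod_id_i,\qquad Y=\sum_i\frac{1-d_i}{d_i},\qquad w=Q\,(2+Y).\]
We may assume $\sigma>0$, since the claim is trivial otherwise. From $h>0$ we get $e^{-\alpha\sigma}\geq\prod_i\chi(d_i)>\rho^2$, so $\sigma<2/\rho<2.01$.

Let $Z$ be a sum of independent Bernoulli variables with means $1-d_i$. Then $\Prob(Z=0)=Q$ and $\Prob(Z=1)=QY$, so
\[\prod_i\chi(d_i)=\E\rho^Z\leq\rho^2+\rho\alpha QY+(1-\rho^2)Q\leq\rho^2+\alpha w.\]
This gives $0<h\leq(w-\rho s)/\chi(s)\leq w/\rho-s$, and therefore
\begin{equation}\label{Sw}
S\geq R+3s^2-2sw/\rho\geq R-\frac{w^2}{3\rho^2}.
\end{equation}
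By the Cauchy-Schwarz inequality,
\[\frac{R}{Q^2}=1+\sum_i(d_i^{-2}-1)=1+Y+\sum_i\frac{1-d_i}{d_i^2}\geq1+Y+\frac{Y^2}{\sigma},\]
which can be rewritten as
\begin{equation}\label{Rw}
\frac{4R}{w^2}\geq1+\Big(\frac{Y}{2+Y}\Big)^2\,\frac{4-\sigma}{\sigma}.
\end{equation}
If some $d_i\leq1/10$, then $Y\geq9$ and the right-hand side exceeds $3/2$. Then \eqref{Sw} gives $S>0$, a contradiction. This proves the first assertion.

If $X\geq1/8$, then $\sigma\geq1/16$. As $Y\geq\sigma$ and $\sigma<2.01$, the right-hand side of \eqref{Rw} is at least $1+\sigma(4-\sigma)/(2+\sigma)^2\geq1.05$. With $y=s/\sqrt R$, the first inequality in \eqref{Sw} now gives $1+3y^2<3.92\,y$, so $y<0.96$. Also $Y\leq10\sigma$, so $R\geq Q^2\geq e^{-2Y}\geq e^{-41}$. Hence $R-s^2\geq R/13\geq2\kappa$.

(b) Here $R=d_1^2+d_2^2-d_1^2d_2^2$. If $\min(d_1,d_2)\leq s$, then $h=D=\max(d_1,d_2)$ and
\[S=(D-s)^2+\big(\min(d_1,d_2)^2-d_1^2d_2^2\big),\]
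with both terms non-negative. For $d_2<s/2$, we have $|D-s|\geq|d_1-s|/2$, which suffices. For $d_2\geq s/2$ and $d_1\leq d_2$, we get $S\geq0.99\,d_1^2$. For $d_2\geq s/2$ and $d_1>d_2$, we get
\[S\geq(d_1-s)^2+s^2/4-d_1^2/100\geq(1/5-1/100)\,d_1^2.\]
In the remaining case $\min(d_1,d_2)>s$, we have $a=0$ and $h=d_1+d_2-s+\alpha(d_1-s)(d_2-s)/\chi(s)$. Thus
\begin{align*}
S&=(d_1-s)^2+s^2+(d_2-s)^2-d_1^2d_2^2-\frac{2\alpha s(d_1-s)(d_2-s)}{\chi(s)}\\
&\geq\Big(\frac12-\frac1{100}-\frac{2\alpha}{\rho}\Big)d_1^2.\qedhere
\end{align*}
\end{proof}

The next lemma has a gain that is linear in the variance of one child. In its error term, each variance is multiplied by the expected squared risks of all siblings.

\begin{lemma}\label{local}
Let $n\geq2$, let $d_1,\dots,d_n$ be independent with values in $[0,1]$, and let $s\in[0,1]$ be minimal with $\E H(\bd,s)\leq\chi(s)$. Put $\bar z_i=\E z_i$ and $v_i=\Var z_i$, where $z_i=d_i^2$. Then
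\[s^2\leq R(\bar\bz)-\kappa\,v_1\mathbf 1_{\{n=2\}}+7\kappa^{-2}L,\qquad\text{where }L=n^2\sum_jv_j\prod_{i\neq j}(100\,\bar z_i).\]
\end{lemma}
\begin{proof}
By independence, $\E R=R(\bar\bz)$. By continuity, $s=0$ or $\E h=s$. In both cases
\begin{equation}\label{ES}
\E S=R(\bar\bz)-s^2.
\end{equation}
Let $J$ be the event $\sum_i|z_i-\bar z_i|\geq\kappa$. On $J$, some $|z_j-\bar z_j|$ is at least $\kappa/n$. Apply Chebyshev's inequality to this coordinate and Markov's inequality to the others to obtain
\begin{equation}\label{jump}
\Prob(J,\ \min_i d_i>1/10)\leq\kappa^{-2}L.
\end{equation}

\emph{Case 1: $\E X\leq1/5$.} All $\bar z_i$ are at least $4/5$, so $v_1\leq L$, and Chebyshev's inequality alone gives $\Prob(J)\leq\kappa^{-2}L$. It is thus enough to prove $s^2\leq R(\bar\bz)+\Prob(J)$, and we may assume $s>0$. By \eqref{defH} and \eqref{basic}, $H\leq\chi(D)/\chi(s)$. Taking expectations, we get
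\[1-2\alpha(1-s)\leq\chi(s)^2\leq\E\chi(D)=1-\alpha\,\E(1-D).\]
Outside $J$ we have $X\leq1/4$, and so $1-R\leq(1-D)/2$ by \eqref{basic}. Therefore
\[1-s^2\geq1-s\geq\tfrac12\E(1-D)\geq1-R(\bar\bz)-\Prob(J).\]

\emph{Case 2: $\E X>1/5$.} As $v_1\leq1$, we may assume $s^2>R(\bar\bz)-\kappa$. Outside $J$ we then have $X\geq1/8$ and $R<R(\bar\bz)+\kappa<s^2+2\kappa$. By Lemma \ref{point}(a), the event $\{S<0\}$ is contained in the event in \eqref{jump}. Hence $\E S^-\leq6\kappa^{-2}L$. If $n=2$, we condition on $d_2$ and use Lemma \ref{point}(b) together with $v_1\leq4\Var d_1$:
\[\E S^+\geq\tfrac16\Var(d_1)\,\Prob(d_2\leq1/10)\geq\tfrac1{24}v_1(1-100\,\bar z_2)\geq\kappa v_1-L.\]
The claim now follows from \eqref{ES}.
\end{proof}

\subsection{Averaging over types}
Fix a distribution $\nu_*$ with $0<p_*:=p(\nu_*)<1$, and write $g_*,\Phi_*$ for its functions. With Section \ref{window} in mind, we let the tree have a nearby offspring distribution $\nu$ and put $\delta=\|\nu-\nu_*\|$. Constants, including those in $O(\cdot)$, may depend on $\nu_*$ only. We have $|\Phi-\Phi_*|\leq\delta$ on $[0,1]$ and $|g''-g_*''|=O(\delta)$ on $[0,p_*]$. Moreover, $g_*''$ is Lipschitz on $[0,p_*]$ and positive on $(0,p_*]$.

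Let $\F_i$ be generated by the first $i$ generations of $T$. For a risk function $d$, put $z=d^2$, and let $\bar\bz$ be the vector of the expected squared risks of the children of the root, given $\F_k$. Define
\[V=\E\Var(z\mid\F_{k-1})\quad\text{and}\quad\Delta=(\T d)^2-R(\bar\bz).\]
By \eqref{ER},
\begin{equation}\label{step}
\E[(\T d)^2]=\Phi(\E z)+\E\Delta.
\end{equation}

\begin{proposition}\label{average}
There are $k_0,\delta_0,C_0>0$ such that, if $k\geq k_0$ and $\delta\leq\delta_0$, every risk function with $\E z\leq p_*$ satisfies $\E z\geq p_*/2$ and
\[V+\E|\Delta|\leq-C_0\,\E\Delta.\]
In particular, $\E\Delta\leq0$.
\end{proposition}
\begin{proof}
We have $r_{k_0-1}\leq r_{k-1}\leq\E z\leq p_*$. Choosing $k_0$ large and then $\delta_0$ small, we can thus make $r_{k-1}$ and $\E z$ as close to $p_*$ as we like. In particular,
\[u:=\E[z\mid\rk(\rt)\geq k-1]=\frac{\E z-r_{k-1}}{1-r_{k-1}}\]
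can be made arbitrarily small. Let $N$ be the number of children of the root with rank at least $k-1$. It is $\F_k$-measurable, and $\Prob(N=2)=\frac12(1-r_{k-1})^2g''(r_{k-1})$ stays bounded away from $0$.

The other children have risk $1$. If $N\leq1$, then $\Delta=0$, and we put $L=0$. If $N\geq2$, we apply Lemma \ref{local} to these $N$ children, conditionally on $\F_k$. This gives
\[\Delta\leq-\kappa v_1\mathbf 1_{\{N=2\}}+7\kappa^{-2}L.\]
Given only $N$, the pairs $(\bar z_i,v_i)$ of these children are i.i.d., with means $u$ and $V'=V/(1-r_{k-1})$. For $u\leq1/400$, it follows that
\[\E L=V'\sum_{n\geq2}\Prob(N=n)\,n^3(100u)^{n-1}\leq800\,uV'.\]
Put $G=\frac12\kappa\,\Prob(N=2)V'$. For $u$ small enough, $7\kappa^{-2}\E L\leq G$. Hence $\E\Delta\leq-G$ and $\E\Delta^+\leq G$. Consequently $\E|\Delta|=2\E\Delta^+-\E\Delta\leq-3\E\Delta$, and $V=O(G)$.
\end{proof}

A safe function of this size already gives Maker a positive chance. To obtain the exact limit, we show that she typically collects many nodes of small risk at the beginning of the game.

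\begin{proposition}\label{boost}
Let $\nu_k\to\nu_*$. Suppose that, for all large $k$, there is a safe risk function $d_k$ for lookahead $k$ and distribution $\nu_k$ with $\E d_k^2\leq p_*$. Then $p^{(k)}(\nu_k)\to p_*$ and $\bar p^{(k)}(\nu_k)\to g_*(p_*)$.
\end{proposition}
\begin{proof}
The lower bounds follow from \eqref{easy}, since $r_k(\nu_k)\geq r_\ell(\nu_k)\to r_\ell(\nu_*)$ for each fixed $\ell$.

In the $\nu_k$-tree, mark the nodes with $d_k\leq1/2$. In the $\nu_*$-tree, mark the nodes of infinite rank. For $\ell\leq k$, nodes of rank below $\ell$ have $d_k=1$. So at any given node, the first marking differs from the marking by $\{\rk\geq\ell\}$ with probability at most $4(p_*-r_\ell(\nu_k))$, by Markov's inequality. For the second marking the bound is $p_*-r_\ell(\nu_*)$. The marking by $\{\rk\geq\ell\}$ depends on a bounded number of generations, and the size of each fixed generation is tight. Letting $k\to\infty$ and then $\ell\to\infty$ shows that any fixed number of generations of the marked $\nu_k$-tree converges in distribution to that of the marked $\nu_*$-tree.

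In the latter tree, the marked descendants reached from a marked node along marked paths form a Galton-Watson tree with at least two children per node. The probability of exactly two is $\frac12(1-p_*)g_*''(p_*)=\frac12\Phi_*'(p_*)\leq\frac12$. A branching process with two children with this probability, and none otherwise, dies out. So almost surely every infinite marked path contains infinitely many nodes with at least three marked children.

Fix $M$, and let $E_n$ be the event that
\begin{itemize}
\item the root has at least two marked children,
\item every marked node in generations $1,\dots,n$ has at least two marked children,
\item every marked path from generation $1$ to generation $n$ contains $M$ nodes with at least three marked children.
\end{itemize}
By K\H{o}nig's lemma, the probability of $E_n$ in the $\nu_*$-tree tends to $1-p_*$. Given $\eps>0$, we can therefore fix $n$ so that $\Prob(E_n)\geq1-p_*-\eps$ in the $\nu_k$-tree for all large $k$.

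Let Maker use the strategy of Lemma \ref{super}. On $E_n$, the pool contains a marked node at her first turn. Up to and including the round in which she first reaches generation $n$, she fixates only marked nodes, and the number of marked nodes at her turns never decreases. It increases whenever the fixated node has at least three marked children. She does reach generation $n$, because the tree is locally finite. So on $E_n$ she has a turn with at least $M$ marked nodes in the pool. Applying Lemma \ref{super} at the first such turn, we obtain
\[p^{(k)}(\nu_k)\leq p_*+\eps+(1-\alpha/2)^M.\]
As $\eps$ and $M$ are arbitrary, the first claim follows. If Maker starts, one marked child of the root suffices, and $1-p_*$ is replaced by $1-g_*(p_*)$.
\end{proof}

\begin{theorem}\label{limit}
For every offspring distribution, $p^{(k)}\to p$ and $\bar p^{(k)}\to g(p)$ as $k\to\infty$.
\end{theorem}
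\begin{proof}
If $p=1$, use \eqref{easy}. If $p=0$, then $\xi\geq2$ almost surely and Maker always wins. Otherwise take $\nu_*=\nu$ and $k\geq k_0$. We have $\E[(d^{(0)})^2]=r_k\leq p$. If $\E[(d^{(j)})^2]\leq p$, then \eqref{step} and Proposition \ref{average} give $\E[(d^{(j+1)})^2]\leq\Phi(p)=p$. So the safe function in \eqref{safe} satisfies the hypothesis of Proposition \ref{boost}.
\end{proof}

\section{The critical window}\label{window}
\subsection{Maker wins slightly below criticality}
So far we have used only the sign of $\E\Delta$. At a critical distribution, the gain in Proposition \ref{average} is large enough to compensate for a perturbation of order $k^{-2}$. We begin with an elementary estimate.

\begin{lemma}\label{sequence}
For $c_1\in(0,1]$ and $C_1>0$ there is $c_2>0$ with the following property. Let $k\geq1$, $0\leq\eps\leq c_2/k^2$, and let $y_0,\dots,y_k\leq1$ satisfy $y_0\geq c_1$ and
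\[y_{i+1}\geq\max\{c_1y_i,\ y_i-C_1y_i^2\}-\eps\qquad\text{whenever }i<k\text{ and }y_i\geq0.\]
Then $y_i\geq c_2/k$ for all $i\leq k$.
\end{lemma}
\begin{proof}
Let $K=\max(1,2C_1)/c_1$. Considering $y\leq1/(2C_1)$ and $y\geq1/(2C_1)$ separately, we see that $\max\{c_1y,y-C_1y^2\}\geq y/(1+Ky)$ for $y\geq0$. The right-hand side is increasing and maps $\frac1{K(2i+2)}$ to $\frac1{K(2i+3)}$. For $i<k$, the latter number exceeds $\frac1{K(2i+4)}$ by at least $\frac1{16Kk^2}$. With $c_2=\frac1{16K}$, induction gives $y_i\geq\frac1{K(2i+2)}\geq c_2/k$.
\end{proof}

\begin{theorem}\label{below}
Let $\nu_*$ satisfy $0<p_*<1$ and $\Phi_*'(p_*)=1$. There is $c>0$ such that every sequence with $\|\nu_k-\nu_*\|\leq c/k^2$ satisfies $p^{(k)}(\nu_k)\to p_*$ and $\bar p^{(k)}(\nu_k)\to g_*(p_*)$.
\end{theorem}
\begin{proof}
Let $k$ be large and $\nu=\nu_k$, so that $\delta\leq c/k^2$. By \eqref{safe} and Proposition \ref{boost}, it suffices to prove that $m_j:=\E[(d^{(j)})^2]\leq p_*$ for all $j$, provided $c$ is small.

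\emph{Step 1: the case $j=0$.} On $[0,p_*]$, the function $y\mapsto p_*-\Phi_*(p_*-y)$ is smooth and strictly increasing, with value $0$ and slope $1$ at $0$. It is therefore at least $\max\{c_1y,y-C_1y^2\}$ for suitable constants. Lemma \ref{sequence}, with $y_i=p_*-r_i$ and $\eps=\delta$, gives $m_0=r_k<p_*$.

\emph{Step 2: a first violation is almost a fixed point.} Suppose that $m:=m_j\leq p_*<m_{j+1}$, and apply Proposition \ref{average} to $d=d^{(j)}$. By \eqref{step},
\[\big(p_*-\Phi_*(m)\big)+(-\E\Delta)<\delta,\]
and both summands are non-negative. Since $m\geq p_*/2$ and $\Phi_*'$ is bounded away from $0$ on $[p_*/2,p_*]$, we conclude that
\begin{equation}\label{small}
p_*-m=O(\delta),\qquad V=O(\delta),\qquad\E|\Delta|=O(\delta).
\end{equation}
Furthermore, $m_{j+1}\leq\Phi(m)\leq p_*+\delta$ and $\T d\geq d$. Hence $z=d^2$ satisfies
\begin{equation}\label{almost}
\E|z-R(\bar\bz)|\leq(m_{j+1}-m)+\E|\Delta|=O(\delta).
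\end{equation}

\emph{Step 3: revealing one generation at a time.} For $0\leq i\leq k$, let
\[\zeta_i=\E[z\mid\F_i]\quad\text{and}\quad U_i=\E[\zeta_i(1-\zeta_i)]\in[0,m(1-m)].\]
Then $U_0=m(1-m)$ and $U_{k-1}-U_k=V$. For $i<k$, the variable $R_i=\E[R(\bar\bz)\mid\F_{i+1}]$ is the function $R$ evaluated at the values of $\zeta_i$ in the subtrees of the children of the root. By \eqref{almost}, $\E|\zeta_{i+1}-R_i|=O(\delta)$, and so
\[U_{i+1}=\E[R_i(1-R_i)]+O(\delta).\]

To evaluate this expectation, run two conditionally independent trials at each child, both failing with probability equal to that child's value of $\zeta_i$. Write $U=U_i$. Averaged over the child's subtree, both trials fail with probability $m-U$, both succeed with probability $1-m-U$, and each mixed outcome has probability $U$. Now $\E R_i^2$ is the probability that each of the two series contains at most one success. This happens if at most one child has any success, or if exactly two children do and they have opposite mixed outcomes. Thus
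\begin{equation}\label{two}
\E[R_i(1-R_i)]=\Phi(m)-\Phi(m-U)-U^2g''(m-U).
\end{equation}
The left-hand side is also the probability of at most one success in the first series and at least two in the second. It suffices for this that one child succeeds twice, one succeeds only in the second series, and all others fail twice. Hence
\begin{equation}\label{twolow}
\E[R_i(1-R_i)]\geq U\,(1-m-U)\,g''(m-U).
\end{equation}

\emph{Step 4: the contradiction.} We have $p_*^2/4\leq m-U\leq p_*$ and $1-m-U\geq(1-p_*)^2$. So, for large $k$, both $g''(m-U)$ and the factor multiplying $U$ in \eqref{twolow} are bounded away from $0$. Since $(1-p_*)g_*''(p_*)=1$, that factor is also at least $1-O(U)-O(\delta)$. Lemma \ref{sequence} thus applies to $(U_i)$ with $\eps=O(\delta)$, if $c$ is small. It gives $U_{k-1}\geq c_2/k$, where $c_2>0$ does not depend on $c$.

On the other hand, $\Phi(m)\leq m+O(\delta)$ by \eqref{small}, and $\Phi(m-U)\geq m-U-\delta$ because $m-U\leq p_*$. So \eqref{two} yields $U_k\leq U_{k-1}-c_3U_{k-1}^2+O(\delta)$ for a constant $c_3>0$. Altogether,
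\[c_3c_2^2/k^2\leq c_3U_{k-1}^2\leq V+O(\delta)=O(\delta).\]
This contradicts $\delta\leq c/k^2$ if $c$ is small enough.
\end{proof}

\subsection{Breaker wins further below}
\begin{proposition}\label{breaker}
If $k\geq1$, $\mu<\infty$ and $\mu-g'(r_{k-1})<1$, then $p^{(k)}=\bar p^{(k)}=1$.
\end{proposition}
\begin{proof}
An infinite play of the reduced game produces an infinite path $v_1,v_2,\dots$ of good nodes starting in generation $1$. Each $v_i$ has a child other than $v_{i+1}$ of rank at least $k-1$. The expected number of paths $v_1,\dots,v_{n+1}$ in which $v_1,\dots,v_n$ have such a child is
\[\mu\,\Big(\sum_{j\geq2}\nu(j)\,j\,\big(1-r_{k-1}^{\,j-1}\big)\Big)^n=\mu\,\big(\mu-g'(r_{k-1})\big)^n,\]
which tends to $0$.
\end{proof}

\begin{definition}\label{regular}
A family $(\nu_\lambda)$, indexed by an interval with interior point $\lambda_{\mathrm c}$, is \emph{regular} if the following hold.
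\begin{enumerate}[(i)]
\item It is stochastically increasing, $\nu_{\lambda_{\mathrm c}}$ has finite mean, and $\|\nu_\lambda-\nu_{\lambda_{\mathrm c}}\|=O(|\lambda-\lambda_{\mathrm c}|)$.
\item $\Phi_{\lambda_{\mathrm c}}$ has a fixed point $p_{\mathrm c}\in(0,1)$, and $\Phi_{\lambda_{\mathrm c}}(x)>x$ for all other $x\in[0,1)$.
\item The map $(\lambda,x)\mapsto\Phi_\lambda(x)$ is continuously differentiable near $(\lambda_{\mathrm c},p_{\mathrm c})$, and at that point $a_1:=\frac12\partial_x^2\Phi>0$ and $a_2:=-\partial_\lambda\Phi>0$.
\end{enumerate}
\end{definition}

For such a family, $p(\nu_\lambda)$ equals $1$ for $\lambda<\lambda_{\mathrm c}$ and drops to $p_{\mathrm c}$ at $\lambda_{\mathrm c}$. Put $\lambda_k=\sup\{\lambda:p^{(k)}(\nu_\lambda)=1\}$. By Lemma \ref{compare}(c), $p^{(k)}=1$ below $\lambda_k$ and $p^{(k)}<1$ above it.

\begin{theorem}\label{shift}
For every regular family there is $c>0$ such that, for large $k$,
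\[\frac c{k^2}\leq\lambda_{\mathrm c}-\lambda_k\leq\Big(\frac{\pi^2}{a_1a_2}+o(1)\Big)\frac1{k^2}.\]
Moreover, $p^{(k)}(\nu_{\lambda_{\mathrm c}-c/k^2})\to p_{\mathrm c}$.
\end{theorem}
\begin{proof}
Condition (ii) implies $\Phi_{\lambda_{\mathrm c}}'(p_{\mathrm c})=1$. The last assertion, and with it the lower bound, follows from Theorem \ref{below} and (i).

For the upper bound, choose $x_0\in(p_{\mathrm c},1)$ with $\mu-g'(x_0)<1$ at $\lambda_{\mathrm c}$. This quantity is the expectation of a non-decreasing function of $\xi$, so the inequality persists for $\lambda=\lambda_{\mathrm c}-\eps$ with $\eps>0$. By Proposition \ref{breaker}, $p^{(k)}(\nu_\lambda)=1$ as soon as $r_{k-1}\geq x_0$.

Fix $\eta\in(0,1)$ and put $f(x)=a_2\eps+a_1(x-p_{\mathrm c})^2$. By (iii), there is $\theta>0$ with $4a_1\theta\leq\eta$ such that, for small $\eps$,
\[\Phi_\lambda(x)-x\geq(1-\eta)f(x)\quad\text{and}\quad f(x)\leq\theta\qquad\text{whenever }|x-p_{\mathrm c}|\leq\theta.\]
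For such $x$, we have $|f'|\leq\eta$ on $[x,x+f(x)]$. Hence $f\leq(1+\eta)f(x)$ on that interval, and
\[\int_x^{\Phi_\lambda(x)}\frac{dy}{f(y)}\geq\frac{1-\eta}{1+\eta}.\]
The integral of $1/f$ over $\mathbb R$ is $\pi/\sqrt{a_1a_2\eps}$, which bounds the number of iterates $r_i$ within distance $\theta$ of $p_{\mathrm c}$. On the rest of $[0,x_0]$, the increment $\Phi_\lambda(x)-x\geq\Phi_{\lambda_{\mathrm c}}(x)-x$ is bounded away from $0$. So there is a constant $C_\eta$ such that $r_{k-1}\geq x_0$ whenever $\eps$ is small and
\[k\geq\frac{1+\eta}{1-\eta}\cdot\frac{\pi}{\sqrt{a_1a_2\eps}}+C_\eta.\]
Solving for $\eps$ and letting $\eta\to0$ completes the proof.
\end{proof}

\begin{example}[Poisson, binomial and geometric distributions]
Parametrize $\mathrm{Poi}(\lambda)$, $\mathrm{Bin}(n,r)$ with fixed $n\geq3$, and the geometric distributions on $\mathbb N$ and $\mathbb N_0$ by their means. Condition (i), smoothness and $a_2>0$ follow directly from the explicit distributions. At the full-information threshold (see \cite[Section 4]{V}), $\Phi(x)-x$ has a double zero $p_{\mathrm c}\in(0,1)$, as well as the zero $1$. In each family $(1-x)g'''(x)/g''(x)$ is strictly decreasing, so $\Phi''$ has at most one zero, where it changes from positive to negative. Rolle's theorem places that zero in $(p_{\mathrm c},1)$ and excludes further fixed points. This gives (ii) and $a_1>0$.

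For the Poisson family, $\lambda_{\mathrm c}=3.35091\ldots$ and $p_{\mathrm c}=0.46483\ldots$, while
\[a_1=\frac12\Big(\lambda_{\mathrm c}-\frac1{1-p_{\mathrm c}}\Big)\quad\text{and}\quad a_2=\frac{1-p_{\mathrm c}}{\lambda_{\mathrm c}}.\]
Thus $c\leq k^2(\lambda_{\mathrm c}-\lambda_k)\leq83.4$ for large $k$. By Theorem \ref{cont}, Maker's winning probability vanishes at $\lambda_k$ and is continuous in $\lambda$.
\end{example}

\section{Further observations and open problems}
For $k=0$, the separability assumption in \cite[Theorem 5.5]{V} can be removed by the classical method for ruin problems (cf.\ \cite[Section XIV.8]{F}). We record the outcome for comparison and claim no novelty for the argument.

\begin{proposition}
If $\mu>2$ and $\nu(0)>0$, the equation $g(x)=x^2$ has roots $x_1\in(0,1)$ and $x_2\in[-x_1,0)$, and
\[p^{(0)}=x_1+x_2-x_1x_2,\qquad\bar p^{(0)}=(x_1+x_2)\,p^{(0)}-x_1x_2.\]
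\end{proposition}
\begin{proof}
The function $g(x)-x^2$ is positive at $0$ and negative just below $1$, which gives $x_1$. As $g(-x_1)\leq g(x_1)=x_1^2$, the root $x_2$ exists too. The number of external nodes at Maker's turns is a random walk with steps $\xi-2$, started at $1$ if Breaker begins and at $2$ otherwise \cite[Section 5]{V}. Breaker wins when it enters $\{-1,0\}$. Let $F(j)$ be the linear combination of $x_1^j$ and $x_2^j$ with $F(-1)=F(0)=1$. Along the stopped walk, $F$ is a bounded martingale, and it tends to $0$ if the walk is never stopped. So $p^{(0)}=F(1)$ and $\bar p^{(0)}=F(2)$. Now use $F(j+1)=(x_1+x_2)F(j)-x_1x_2F(j-1)$.
\end{proof}

The examples in \cite{V} suggest that additional information favours Breaker. Theorem \ref{shift} confirms this for critical points, in the sense that $\lambda_k<\lambda_{\mathrm c}$ for regular families and large $k$. For winning probabilities it can fail. If $\nu(0)=1/10$ and $\nu(4)=9/10$, then $x_1=-x_2=1/3$ and $p^{(0)}=1/9$. But $\Phi(1/9)<0.105$, so $p<0.105$, and Theorem \ref{limit} gives $p^{(k)}<p^{(0)}$ for all large $k$.

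Several questions remain. We do not know whether $\lambda_k$ is monotone in $k$ or whether $k^2(\lambda_{\mathrm c}-\lambda_k)$ converges, and we do not claim that the constant $\pi^2/(a_1a_2)$ is sharp. Our proofs use that, given what is visible, the subtrees of different external nodes are independent. They therefore do not cover regimes that disclose only the size of a later generation. They also use that both players have the same information. It would be interesting to know whether Theorem \ref{limit} remains true when Breaker sees the whole tree and Maker sees only $k$ generations ahead.

\end{document}
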